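# NEWTON ITERATES OF MINIMAL NORM: THE EXACT KANTOROVICH CONSTANT IN $L_p$

Claude

*Autonomous unpublished manuscript*

Let $f:X\to Y$ act in Banach spaces, with $f(0)=0$, with $\nabla f$ Lipschitz continuous with constant $L$, and with $\nabla f(0)$ onto with constant $M$. We consider the Newton method for $f(x)=y$, started at the origin, in which each iterate is the solution of minimal norm of the linearized equation. If $X$ is an $L_p$ space of dimension at least two and $1<p\le2$, the method converges whenever $LM^2\|y\|\le\frac12(1-p^{-2})$. Examples with periodic Newton sequences show that this constant, which is $3/8$ in a Hilbert space, cannot be increased. Below the threshold we find the exact worst-case asymptotic linear rate. For a general Banach space $X$ the best constant equals, up to absolute factors, the 2-uniform convexity constant of $X$.

**Keywords:** Newton's method, surjective derivative, minimal norm, Kantorovich theorem, uniform convexity.

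**AMS subject classification:** 65J15, 46B20, 90C30.

## 1 The iterate of minimal norm

We first recall the setting in which Dontchev [4], building on Graves [7], studied the Newton method. Throughout, $X$ and $Y$ are real Banach spaces, $\dim X\ge2$, and $B_a(x)$ denotes the closed ball with center $x$ and radius $a$. A Newton sequence for the equation $f(x)=y$ is any sequence with $x_{n+1}\in\mathcal P(x_n,y)$, where
$$\mathcal P(x,y)=\{z\in X:\ f(x)+\nabla f(x)(z-x)=y\}.$$
If $f\in C^1$, $f(0)=0$ and $\nabla f(0)$ is onto, then for small $x_0$ and $y$ some Newton sequence converges Q-superlinearly [4, Theorem 2.1]. That theorem does not identify the sequence, and a remark following it proposes the iterate of minimal norm:
$$x_{n+1}\in\operatorname{argmin}\{\|z\|:\ z\in\mathcal P(x_n,y)\}.\tag{1}$$
Our purpose is to find out how much can be proved for this rule.

Continuous differentiability is not enough for (1) to converge, even in the Euclidean plane (Example 3.1). We therefore work under the following condition, in which $L,M>0$.

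**(K)** *The function $f$ is Fréchet differentiable in $U=\{x:\|x\|<1/(LM)\}$, $f(0)=0$, and $\nabla f$ is Lipschitz continuous in $U$ with constant $L$. For every $w\in Y$ there is $z\in X$ with $\nabla f(0)z=w$ and $\|z\|\le M\|w\|$.*

We say that the method (1) *converges from* $x_0$ if, however the minimizers are chosen, the process can be continued indefinitely in $U$ and its sequence tends to a solution. The *Kantorovich constant* $h(X)$ is the supremum of all $h\ge0$ such that (1) converges from $x_0=0$ for all $Y,f,L,M$ satisfying (K) and all $y$ with
$$LM^2\|y\|\le h.$$

Let $J(z)=\{z^*\in X^*:\langle z^*,z\rangle=\|z\|^2=\|z^*\|^2\}$ be the duality map. The *2-uniform convexity constant* $c(X)$ is the largest $c\in[0,1]$ such that
$$\|x\|^2\ge\|z\|^2+2\langle z^*,x-z\rangle+c\|x-z\|^2\quad\text{for all }x,z\in X,\ z^*\in J(z).\tag{2}$$
Interchanging $x$ and $z$ and adding, we get
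$$\langle x^*-z^*,x-z\rangle\ge c\|x-z\|^2\quad\text{for all }x^*\in J(x),\ z^*\in J(z).\tag{3}$$
It is known that $c(X)>0$ exactly when the modulus of convexity of $X$ is bounded below by a positive multiple of $\varepsilon^2$; such a space is reflexive and strictly convex. Moreover, $c(L_p)=p-1$ for $1\le p\le2$ and $c(L_p)=0$ for $p>2$, see [2, 16]. Here $L_p$ is taken over an arbitrary measure, so that $\ell_p^n$ and all Hilbert spaces are included.

**Theorem 1.1** *(i) If $X=L_p$ with $1<p\le2$, then $h(X)$ equals*
$$h_p=\frac12\Big(1-\frac1{p^2}\Big),$$
*and the supremum defining $h(X)$ is attained. In particular, $h(X)=3/8$ for every Hilbert space of dimension at least two.*

*(ii) There is an absolute constant $C$ such that $c(X)/6\le h(X)\le C\,c(X)$ for every $X$. In particular, $h(L_p)=0$ for $p=1$ and for $p>2$.*

Part (i) is proved in Sections 2 and 3, and part (ii) in Section 4.

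The rule (1) should be distinguished from the choice of the *step* $x_{n+1}-x_n$ of minimal norm. For that choice the classical constant $1/2$ is valid in every reflexive space, by a theorem of Robinson [14], but the limit need not be the solution of minimal norm; see also [12]. The later developments of [4] in [1, 5] concern the dependence of Newton sequences on parameters, and not the rule (1).

In Euclidean spaces the method (1) has a long history. For one equation it is the Hasofer–Lind–Rackwitz–Fiessler algorithm of structural reliability [8, 13]. For systems it is the undamped minimal-norm Gauss–Newton method [3, 6, 10]. It is known that its behavior near a solution is governed by the curvature of the solution set, and that it may fail to converge. This has led to damped versions [3, 10], and to line searches based on an exact penalty function [17]. We also use an exact penalty function, built from the Kantorovich majorant so that it decreases without damping. We are not aware of an earlier sharp criterion for (1) in terms of $L$, $M$ and $\|y\|$, even in the Euclidean plane.

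Also close to our subject is the principle of Polyak [11] that, in Hilbert spaces, $f$ maps balls of radius less than $1/(2LM)$ about the origin onto convex sets. The same paper gives a linearly convergent method which minimizes the linearization of a scalar function over such a ball. For $p=2$, the radius and the ratio in Theorem 2.1 below are the counterparts of those in [11]. Uderzo [15] extended the convexity principle, for sufficiently small balls, to spaces with $c(X)>0$.

We close this section with two standard facts. Replacing $f$ by $LM^2f(\cdot/(LM))$ and $y$ by $LM^2y$, we may suppose that $L=M=1$. Then, for $x,x'\in U$,
$$\|f(x')-f(x)-\nabla f(x)(x'-x)\|\le\tfrac12\|x'-x\|^2.\tag{4}$$
For a sequence generated by (1) we write
$$A_n=\nabla f(x_n),\quad r_n=\|x_n\|,\quad \rho_n=\|f(x_n)-y\|,\quad s_n=\|x_{n+1}-x_n\|.$$
By (4), $\rho_{n+1}\le s_n^2/2$ as long as the iterates are in $U$.

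Next, if $x_n\in U$, then $\|A_n^*\lambda\|\ge(1-r_n)\|\lambda\|$ for all $\lambda\in Y^*$. Hence $A_n$ is onto and the range of $A_n^*$ is the annihilator of $\operatorname{Ker}A_n$. If $c(X)>0$, the point $x_{n+1}$ exists and is unique, and its distance to $\operatorname{Ker}A_n$ is $r_{n+1}$. The Hahn–Banach theorem then gives $\lambda_n\in Y^*$ with
$$\|A_n^*\lambda_n\|\le1,\qquad\langle A_n^*\lambda_n,x_{n+1}\rangle=r_{n+1},\qquad\|\lambda_n\|\le\frac1{1-r_n}.\tag{5}$$
We take $\lambda_n=0$ if $x_{n+1}=0$. With $\Lambda_n=r_{n+1}\lambda_n$ we have $A_n^*\Lambda_n\in J(x_{n+1})$.

## 2 Convergence in $L_p$

In this section and in Theorem 3.1, $X=L_p$ with $1<p\le2$, and $c=p-1$. Let $\varphi(r)=r-r^2/2$. For $0\le h<1/2$ put
$$t=1-\sqrt{1-2h},\qquad q=\frac{t}{c(1-t)}.\tag{6}$$
Then $\varphi(t)=h$, and the conditions $h<h_p$, $t<c/(1+c)$ and $q<1$ are equivalent. Define
$$\Phi(x)=\varphi(\|x\|)+\|f(x)-y\|,$$
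so that $\Phi(0)=\|y\|$.

**Theorem 2.1** *Let (K) hold with $L=M=1$, let $x_0\in U$, and let $\Phi(x_0)\le h<h_p$. Then the sequence (1) stays in $B_t(0)$ and converges to a point $\bar x$, which is the unique solution of minimal norm of $f(x)=y$. Moreover,*
$$\|x_{n+1}-\bar x\|\le(q+o(1))\|x_n-\bar x\|.\tag{7}$$
*If $x_0=0$ and $\|y\|=h_p$, the sequence still converges to a solution.*

The proof rests on a companion of (2) which separates the radial part of $x-z$ from the rest. For $z\neq0$ let $j_z$ be the unique functional of norm one with $\langle j_z,z\rangle=\|z\|$, and let $j_0=0$. Recall that $z\mapsto j_z$ is norm continuous away from $0$, so that $J(z)=\|z\|j_z$ is continuous everywhere. Put
$$D(x,z)=\|x\|-\langle j_z,x\rangle\ge0.$$

**Lemma 2.1** *For all $x,z\in L_p$, $1<p\le2$,*
$$\|x-z\|^2\le(\|x\|-\|z\|)^2+\frac2c\max\{\|x\|,\|z\|\}\,D(x,z).\tag{8}$$

**Proof.** The inequality is clear if $z=0$ or if $x$ is a nonnegative multiple of $z$. If $x$ is a negative multiple of $z\ne0$, it follows from $D(x,z)=2\|x\|$ and $c\le1$. By density it is now enough to consider linearly independent simple functions $x$ and $z$.

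Let $d=x-z$, $K=\max\{\|x\|,\|z\|\}$, and $\nu(s)=\|z+sd\|$ for $s\in[0,1]$. The function $\nu$ is convex and $0<\nu\le K$. Its derivative is absolutely continuous, because $\nu^p$ is a finite sum of terms of the form $|\alpha+s\beta|^p$. For all but finitely many $s$, Hölder's inequality with exponents $2/p$ and $2/(2-p)$ gives
$$\|d\|^2\le\nu(s)^{2-p}\int_{\{d\ne0\}}|z+sd|^{p-2}d^2=\frac{\nu(s)^{2-p}}{pc}(\nu^p)''(s).$$
Since $(\nu^p)''=p\nu^{p-2}(\nu\nu''+c\nu'^2)$, this reads
$$\|d\|^2-\nu'^2\le\nu\nu''/c.$$
Let $G(s)=s^2\|d\|^2-(\nu(s)-\nu(0))^2$. Then $G(0)=G'(0)=0$. Using $\nu''\ge0$ and $c\le1$, we obtain almost everywhere
$$\tfrac12G''=\|d\|^2-\nu'^2-(\nu-\nu(0))\nu''\le\Big[\Big(\frac1c-1\Big)\nu+\nu(0)\Big]\nu''\le\frac Kc\,\nu''.$$
Integrating twice,
$$G(1)\le\frac{2K}c\big(\nu(1)-\nu(0)-\nu'(0)\big)=\frac{2K}cD(x,z),$$
which is (8). □

The use of Hölder's inequality above is the usual one in proofs of (2), compare [2]. What matters in (8) is that the radial term has coefficient $1$ instead of $1/c$.

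**Proof of Theorem 2.1.** *Step 1: $\Phi$ does not increase.* In this step we allow $h=h_p$. Suppose that $x_n\in U$ and $\Phi(x_n)\le h$. Then $r_n\le t\le1/2$. Put $D_n=D(x_n,x_{n+1})$. By (5), $A_n^*\lambda_n=j_{x_{n+1}}$, and therefore
$$r_{n+1}-r_n+D_n=\langle A_n^*\lambda_n,x_{n+1}-x_n\rangle=\langle\lambda_n,y-f(x_n)\rangle\le\frac{\rho_n}{1-r_n}.$$
In other words,
$$\alpha_n:=\rho_n-(1-r_n)(r_{n+1}-r_n+D_n)\ge0.\tag{9}$$
Since $\rho_n\le\varphi(t)-\varphi(r_n)=(1-r_n)(t-r_n)-\frac12(t-r_n)^2$, it follows that
$$r_{n+1}\le t-\frac{(t-r_n)^2}{2(1-r_n)}\le t.\tag{10}$$
Thus $x_{n+1}\in U$, and (4) and (8) give
$$\rho_{n+1}\le\tfrac12s_n^2\le\tfrac12(r_{n+1}-r_n)^2+\frac tcD_n.\tag{11}$$
We also have
$$\varphi(r_{n+1})=\varphi(r_n)+(1-r_n)(r_{n+1}-r_n)-\tfrac12(r_{n+1}-r_n)^2.$$
Adding this to (11) and using (9), we arrive at
$$\Phi(x_n)-\Phi(x_{n+1})\ge\alpha_n+\Big(1-r_n-\frac tc\Big)D_n.\tag{12}$$
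The coefficient of $D_n$ is at least $1-t-t/c$. This number is positive for $h<h_p$ and zero for $h=h_p$. Hence $\Phi(x_{n+1})\le h$, and by induction (9)–(12) hold for all $n$.

*Step 2: the residuals and the steps tend to zero.* Let $h<h_p$. By (12), $\Phi(x_n)$ converges, $\alpha_n\to0$ and $D_n\to0$. Then (9) gives
$$|r_{n+1}-r_n|\le2\rho_n+o(1).$$
Since $|r_{n+1}-r_n|\le1/2$, we get from (11)
$$\rho_{n+1}\le\tfrac14|r_{n+1}-r_n|+o(1)\le\tfrac12\rho_n+o(1).$$
Hence $\rho_n\to0$, and then $s_n\to0$ by (11). Finally, $\varphi(r_n)=\Phi(x_n)-\rho_n$ converges, and so does $r_n$.

*Step 3: convergence.* Let $\mu=t/(1-t)$. Then $\|\Lambda_n\|\le\mu<c\le1$. For $x\in B_t(0)$ we have $\|x-x_{n+1}\|\le1$, and (4) yields
$$\|A_n(x-x_{n+1})\|\le s_n+\|f(x)-y\|+\rho_{n+1}+\tfrac12\|x-x_{n+1}\|^2.$$
We insert this in (2), with $z=x_{n+1}$ and $z^*=A_n^*\Lambda_n$:
$$(c-\mu)\|x-x_{n+1}\|^2\le\|x\|^2-r_{n+1}^2+2\big(s_n+\|f(x)-y\|+\rho_{n+1}\big).\tag{13}$$
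Taking $x=x_m$ and using Step 2, we see that $\{x_n\}$ is a Cauchy sequence. Its limit $\bar x\in B_t(0)$ satisfies $f(\bar x)=y$. If $x\in B_t(0)$ is any solution, (13) gives in the limit
$$(c-\mu)\|x-\bar x\|^2\le\|x\|^2-\|\bar x\|^2.$$
Thus every other solution has a larger norm than $\bar x$.

*Step 4: the rate.* Let $A=\nabla f(\bar x)$. We have $A_n\to A$ and $A_n^*\Lambda_n=J(x_{n+1})\to J(\bar x)$, and $A^*$ is bounded below. Hence $\Lambda_n$ converges to some $\Lambda$ with $A^*\Lambda=J(\bar x)$ and $\|\Lambda\|\le\mu$.

Put $e_n=\|x_n-\bar x\|$. By (4), the vector
$$A_n(x_{n+1}-\bar x)=f(\bar x)-f(x_n)-A_n(\bar x-x_n)$$
has norm at most $e_n^2/2$. Therefore (3) gives
$$\begin{aligned}c\,e_{n+1}^2&\le\langle\Lambda_n-\Lambda,A_n(x_{n+1}-\bar x)\rangle+\langle\Lambda,(A_n-A)(x_{n+1}-\bar x)\rangle\\&\le\tfrac12\|\Lambda_n-\Lambda\|\,e_n^2+\mu\,e_ne_{n+1}.\end{aligned}$$
Since $q=\mu/c$, this implies (7).

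*Step 5: the limiting case.* Let $x_0=0$ and $\|y\|=h=h_p$. If $\Phi(x_n)<h_p$ for some $n$, we apply what has been proved with $x_n$ as the starting point. Otherwise $\Phi(x_n)=h_p$ for all $n$. By (10), $r_n<t$ for all $n$, so the coefficient of $D_n$ in (12) is positive. Hence $\alpha_n=D_n=0$. Now (9) and (11) give $s_n\le r_{n+1}-r_n$, whence $\sum s_n\le t$. The sequence converges, and its limit is a solution because $\rho_{n+1}\le s_n^2/2$. □

## 3 Periodic and slow Newton sequences

Neither the threshold nor the rate in Theorem 2.1 can be improved, even for a single smooth equation which depends on two variables.

**Theorem 3.1** *Let $X=L_p$ with $1<p\le2$, let $0<h<1/2$, let $t$ and $q$ be given by (6), and let $1<L<1/t$. In each of the following cases there is a $C^\infty$ function $f:X\to\mathbb R$, satisfying (K) with constants $L$ and $M=1$, for which the sequence (1) with $x_0=0$ and $y=h$ stays in $U$ and behaves as stated.*

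*(i) If $h>h_p$, the sequence eventually alternates between two distinct points.*

*(ii) If $h<h_p$ and $0<q'<q$, the sequence has a limit $\bar x$, and $\liminf\|x_n-\bar x\|^{1/n}\ge q'$.*

**Proof.** We use the available second derivative first in the radial direction, to make $\nabla f$ small. Then, near the solution, we use it in a direction in which the sphere is flattest. For $p<2$ the two cannot simply be added without increasing $L$, so we pass from one to the other between two consecutive iterates.

*Coordinates.* Take unit vectors $e_1,e_2\in L_p$ with disjoint supports. Put
$$a=2^{-1/p}(e_1+e_2),\quad b=2^{-1/p}(e_1-e_2),\quad u=j_a,\quad v=j_b.$$
Then $u(a)=v(b)=1$ and $u(b)=v(a)=0$. We use $(u,v)$ as coordinates in the plane spanned by $a$ and $b$.

The functional $u+sv$ is a positive multiple of $(1+s)j_{e_1}+(1-s)j_{e_2}$. Let $|s|<1$ and $\gamma>0$. By the case of equality in Hölder's inequality, the point of minimal norm of the hyperplane $\{u+sv=\gamma\}\subset X$ is a positive multiple of $(1+s)^{1/c}e_1+(1-s)^{1/c}e_2$. This point lies in our plane and satisfies
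$$v=\Theta(s)\,u,\qquad\Theta(s)=\frac{(1+s)^{1/c}-(1-s)^{1/c}}{(1+s)^{1/c}+(1-s)^{1/c}}.\tag{14}$$
The function $\Theta$ is smooth and odd, and $\Theta'(0)=1/c$.

We shall take $f(x)=F(u(x),v(x))$. Since $\|u\|=\|v\|=1$, the derivative $\nabla f$ is then Lipschitz continuous with constant $\sup(|F_{uu}|+2|F_{uv}|+|F_{vv}|)$.

*The function.* Let $\beta=1-t$, and let $\tau_0=0,\tau_1,\dots$ be the Newton sequence for the scalar equation $\varphi(\tau)=h$. The errors $\varepsilon_k=t-\tau_k$ satisfy
$$\varepsilon_{k+1}=\frac{\varepsilon_k^2}{2(\beta+\varepsilon_k)}.$$
Hence they are positive and decreasing, and $\ell_k=\ln(\varepsilon_k/\varepsilon_{k+1})\to\infty$.

Fix a smooth function $\sigma:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. For a large integer $N$ put
$$R=\sqrt{(u-t)^2+v^2},\qquad\chi(u,v)=\sigma\Big(\frac{\ln(R/\varepsilon_{N+1})}{\ell_N}\Big),$$
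with $\chi=1$ at $R=0$. The function $\chi$ is smooth. It equals $1$ near the disc $\Omega=\{R\le\varepsilon_{N+1}\}$ and vanishes near $\{R\ge\varepsilon_N\}$. Its first derivatives are $O(1/(\ell_NR))$ and its second derivatives are $O(1/(\ell_NR^2))$.

For $0\le\kappa\le1$ and $0<\delta\le\varepsilon_{N+1}$ define
$$F(u,v)=\varphi(u)+\tfrac12\chi(u,v)\big[(u-t)^2-\kappa(v-\delta)^2\big].$$
Where $\chi$ is not locally constant we have $R\ge\delta$, so the bracket is $O(R^2)$ and its first derivatives are $O(R)$. Consequently, uniformly in $u,v,\kappa,\delta$,
$$F_{uu}=-(1-\chi)+O(1/\ell_N),\quad F_{uv}=O(1/\ell_N),\quad F_{vv}=-\kappa\chi+O(1/\ell_N).$$
Fix $N$ so large that $|F_{uu}|+2|F_{uv}|+|F_{vv}|\le L$ for all admissible $\kappa$ and $\delta$.

Near each of the points $(\tau_k,0)$, $0\le k\le N$, we have $F=\varphi(u)$. Therefore $f(0)=0$, $\nabla f(0)=u$, and (K) holds with $M=1$. Moreover, $x_k=(\tau_k,0)$ for $k\le N+1$. In particular, $x_{N+1}\in\Omega$.

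*The iteration in $\Omega$.* Near $\Omega$,
$$F(u,v)=h+\beta(u-t)-\tfrac12\kappa(v-\delta)^2.$$
At a point of $\Omega$ with $v=\delta+w$, the linearized equation for the next iterate $(u_+,v_+)$ is
$$\beta u_+-\kappa wv_+=\beta t-\kappa w(\delta+w/2).$$
Let $\delta$ be small and let $0\le v\le\delta$. Then (14) gives
$$u_+=\frac{\beta t-\kappa w(\delta+w/2)}{\beta+\kappa w\,\Theta(\kappa w/\beta)},\qquad v_+=-\Theta(\kappa w/\beta)\,u_+.\tag{15}$$
The new point depends only on $v$, and we write $v_+=g(v)$. As $\delta\to0$, uniformly in $v\in[0,\delta]$ and $\kappa\in[0,1]$,
$$u_+=t+O(\delta^2),\qquad g(\delta)=0,\qquad g'(v)=-\kappa q+O(\delta^2).\tag{16}$$
In particular, for small $\delta$ the new point belongs to $\Omega$ and to $U$.

In case (i) we have $q>1$. Fix a small $\delta$. The value $g(0)$ is continuous in $\kappa$. It is zero for $\kappa=0$, and by (16) it exceeds $\delta$ for $\kappa=1$. Choose $\kappa$ such that $g(0)=\delta$. Then all points of $\Omega$ with $v=0$ are sent to one and the same point $(u',\delta)\in\Omega$. By (15) with $w=0$, this point is sent to $(t,0)$. Hence, from $x_{N+2}$ on, the sequence alternates between $(u',\delta)$ and $(t,0)$.

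In case (ii) we have $q<1$. Take $\kappa=1$ and $\delta$ so small that $-(1+q)/2\le g'\le-q'$ on $[0,\delta]$. Since $g(\delta)=0$, the map $g$ is a contraction of $[0,\delta]$ into itself, and its fixed point $\bar v$ is positive. By (15), $x_n$ converges to a point $\bar x$ with $v(\bar x)=\bar v$. As $v(x_{N+1})=0$, for $n>N$ we obtain
$$\|x_n-\bar x\|\ge|v(x_n)-\bar v|\ge(q')^{\,n-N-1}\,\bar v.\qquad\square$$

In Theorem 3.1(i) the quantity $LM^2|y|=Lh$ can be taken arbitrarily close to $h_p$. Together with Theorem 2.1, this proves Theorem 1.1(i).

Next, apply Theorem 3.1(ii) with $h/L$ in place of $h$ and let $L\to1$. Together with (7), this shows that for $0<h<h_p$ the supremum of the asymptotic convergence factors, over all problems with $x_0=0$ and $LM^2\|y\|\le h$, is exactly
$$q=\frac1{p-1}\Big(\frac1{\sqrt{1-2h}}-1\Big).$$
Thus no positive bound on $LM^2\|y\|$ guarantees superlinear convergence of (1).

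If $p>2$, or if $\nabla f$ is only Hölder continuous, a single function produces divergence for arbitrarily small data.

**Example 3.1** Let $X=\mathbb R^2$ with the $\ell_p$ norm and its standard coordinates $(u,v)$. Let $1<\gamma<p<\infty$ and
$$f(u,v)=u-|v|^\gamma/\gamma.$$
Put $\theta=(\gamma-1)/(p-1)\in(0,1)$. The method (1) takes the form
$$u_{n+1}=\frac{y-(1-1/\gamma)|v_n|^\gamma}{1+|v_n|^{\gamma-1+\theta}},\qquad v_{n+1}=-u_{n+1}|v_n|^\theta\operatorname{sign}v_n.$$
Let $0<|v_0|\le y<1$. By induction, $0<u_{n+1}\le y$ and $0<|v_{n+1}|\le y$, and the signs of $v_n$ alternate. If the sequence converged, we would have $v_n\to0$ and $u_n\to y$. But then $|v_{n+1}|/|v_n|\to\infty$, a contradiction.

For $\gamma=2<p$ the function $f$ is a quadratic polynomial. For $\gamma<p=2$ it is a $C^1$ function on the Euclidean plane. In both cases the hypotheses of [4, Theorem 2.1] hold. Convergent Newton sequences therefore exist for small data, but the rule (1) does not find them.

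## 4 The role of uniform convexity

We return to an arbitrary Banach space. The lower estimate in Theorem 1.1(ii) follows from the next result, in which the convergence is uniform in the starting point and the parameter.

**Theorem 4.1** *Let $c=c(X)>0$, let (K) hold with $L=M=1$, and let $0<t<c/(2+c)$. There is $\theta<1$, depending only on $c$ and $t$, with the following property. Whenever $\|x_0\|\le t$ and $\|y\|\le t-\frac32t^2$, the sequence (1) stays in $B_t(0)$ and converges to a solution $\bar x$, with*
$$\|x_n-\bar x\|\le\frac{2t\,\theta^n}{1-\theta}.$$

**Proof.** If $r_n\le t$, then (5), and (4) with $x'=0$, give
$$r_{n+1}=\langle\lambda_n,\,y-f(x_n)+A_nx_n\rangle\le\frac{\|y\|+t^2/2}{1-t}\le t.$$
Hence all iterates are in $B_t(0)$, and $\|\Lambda_n\|\le\mu:=t/(1-t)<c/2$. For $n\ge1$, (3) yields
$$\begin{aligned}c\,s_n^2&\le\langle\Lambda_n-\Lambda_{n-1},A_n(x_{n+1}-x_n)\rangle+\langle\Lambda_{n-1},(A_n-A_{n-1})(x_{n+1}-x_n)\rangle\\&\le2\mu\rho_n+\mu s_{n-1}s_n\le\mu(s_{n-1}^2+s_{n-1}s_n).\end{aligned}$$
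Therefore $s_n\le\theta s_{n-1}$, where $\theta$ is the positive root of $c\theta^2=\mu(1+\theta)$. We have $\theta<1$ because $2\mu<c$. Since $s_0\le2t$ and $\rho_{n+1}\le s_n^2/2$, the assertion follows. □

As $t$ increases to $c/(2+c)$, the bound $t-\frac32t^2$ tends to
$$\frac{c(4-c)}{2(2+c)^2}\ge\frac c6.$$
Hence $h(X)\ge c(X)/6$. The following theorem completes the proof of Theorem 1.1.

**Theorem 4.2** *There is an absolute constant $C$ such that $h(X)\le C\,c(X)$ for every $X$.*

**Proof.** Suppose first that $X$ is not reflexive. By the theorem of James [9], some $f\in X^*$ of norm one does not attain its norm. This $f$ satisfies (K) with $M=2$ and every $L>0$, and for $y\ne0$ the iterate $x_1$ does not exist. Thus $h(X)=0$.

Now let $X$ be reflexive, and put
$$k=\inf\frac{\|j-j'\|}{\|e-e'\|},$$
where the infimum is over all unit vectors $e\ne e'$ and all $j\in J(e)$, $j'\in J(e')$. Taking $e'=-e$, we see that $k\le1$. We shall prove that $h(X)\le C_0k$ for an absolute constant $C_0$, and that $k\le3c(X)$.

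*A cycle through two given points.* Fix, independently of $X$, a compactly supported $C^\infty$ function $\Psi$ on $\mathbb R^3$ such that $\Psi(\alpha)=\alpha_3$ near the segment $\{(0,0)\}\times[-1,1]$, and $\Psi(\alpha)=0$ whenever $|\alpha_1|\ge1/4$ or $|\alpha_2|\ge1/4$. Let
$$C_0=\sup\sum_{i,m=1}^3|\partial_i\partial_m\Psi|.$$

Take $e,e',j,j'$ as above, and put $d=\|e-e'\|\le2$ and $\varepsilon=\|j-j'\|$. If $\varepsilon=0$, then $0,e,e',e,e',\dots$ satisfies (1) for $f=j$ and $y=1$. Since $L$ may be arbitrarily small, $h(X)=0$ in this case.

Let $\varepsilon>0$ and $\eta=(j'-j)/\varepsilon$. We have $\eta(e)\le0\le\eta(e')$, and hence $|\eta(e)|\le d$. Choose $\xi\in X^*$ with $\|\xi\|=1$ and $\xi(e'-e)=d$, and define
$$f(x)=j(x)+\varepsilon d\;\Psi\Big(\frac{\xi(x-e)}d,\ \frac{j(x-e)}d,\ \frac{\eta(x)}d\Big).$$
Near $e$ we have $f=j+\varepsilon\eta=j'$. At $e'$ the first argument of $\Psi$ equals $1$, and at $0$ the second equals $-1/d\le-1/2$. Hence $f=j$ near $e'$ and near $0$. It follows that (K) holds with $M=1$ and $L=C_0\varepsilon/d$, and that
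$$\mathcal P(0,1)=\mathcal P(e',1)=\{j=1\},\qquad\mathcal P(e,1)=\{j'=1\}.$$
The points $e$ and $e'$ have minimal norm in $\{j=1\}$ and $\{j'=1\}$, respectively. Thus $0,e,e',e,e',\dots$ satisfies (1) with $y=1$, and $h(X)\le C_0\varepsilon/d$. Taking the infimum, we obtain $h(X)\le C_0k$.

*Comparison of $k$ and $c(X)$.* This is a standard duality argument. We may assume that $k>0$. Let $x^*\in J(x)$ and $z^*\in J(z)$, with $0<\|z\|\le\|x\|$. Put $\Delta=\|x^*-z^*\|$ and $\omega=\|z\|/\|x\|$. Then $\|x\|-\|z\|\le\Delta$, and so $\|\omega x^*-z^*\|\le2\Delta$. By the definition of $k$, $\|\omega x-z\|\le2\Delta/k$. Consequently,
$$\|x-z\|\le\Delta+\frac{2\Delta}k\le\frac3k\|x^*-z^*\|.$$
The same estimate is obvious for $z=0$.

Since $X$ is reflexive, $J^{-1}$ is the subdifferential of $\frac12\|\cdot\|^2$ on $X^*$. We have shown that it is single-valued and Lipschitz continuous with constant $3/k$. Hence, for $z^*\in J(z)$ and $w^*\in X^*$,
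$$\tfrac12\|z^*+w^*\|^2\le\tfrac12\|z\|^2+\langle w^*,z\rangle+\frac3{2k}\|w^*\|^2.$$
For every $x\in X$ it follows that
$$\begin{aligned}\tfrac12\|x\|^2&\ge\langle z^*+w^*,x\rangle-\tfrac12\|z^*+w^*\|^2\\&\ge\tfrac12\|z\|^2+\langle z^*,x-z\rangle+\langle w^*,x-z\rangle-\frac3{2k}\|w^*\|^2.\end{aligned}$$
Maximizing over $w^*$, we obtain (2) with $c=k/3$. The theorem holds with $C=3C_0$. □

Thus a Kantorovich theorem for the iterate of minimal norm, with a constant depending only on the space $X$, holds exactly when $X$ is 2-uniformly convex. For such spaces other than $L_p$ we have determined this constant only up to an absolute factor.

## REFERENCES

[1] F. J. Aragón Artacho, A. L. Dontchev, M. Gaydu, M. H. Geoffroy, V. M. Veliov. Metric regularity of Newton's iteration. *SIAM J. Control Optim.* **49** (2011) 339-362.

[2] K. Ball, E. A. Carlen, E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115** (1994) 463-482.

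[3] S. L. Campbell, P. Kunkel, K. Bobinyec. A minimal norm corrected underdetermined Gauß–Newton procedure. *Appl. Numer. Math.* **62** (2012) 592-605.

[4] A. L. Dontchev. The Graves theorem revisited II: Robust convergence of the Newton method. *Pliska Stud. Math. Bulgar.* **12** (1998) 31-38.

[5] A. L. Dontchev, R. T. Rockafellar. Newton's method for generalized equations: a sequential implicit function theorem. *Math. Program.* **123** (2010) 139-159.

[6] J. Eriksson, P.-Å. Wedin, M. E. Gulliksson, I. Söderkvist. Regularization methods for uniformly rank-deficient nonlinear least-squares problems. *J. Optim. Theory Appl.* **127** (2005) 1-26.

[7] L. M. Graves. Some mapping theorems. *Duke Math. J.* **17** (1950) 111-114.

[8] A. M. Hasofer, N. C. Lind. Exact and invariant second-moment code format. *J. Eng. Mech. Div. ASCE* **100** (1974) 111-121.

[9] R. C. James. Characterizations of reflexivity. *Studia Math.* **23** (1964) 205-216.

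[10] F. Pes, G. Rodriguez. A doubly relaxed minimal-norm Gauss–Newton method for underdetermined nonlinear least-squares problems. *Appl. Numer. Math.* **171** (2022) 233-248; arXiv:2101.07560.

[11] B. T. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Anal.* **9** (2001) 159-168.

[12] B. Polyak, A. Tremba. New versions of Newton method: step-size choice, convergence domain and under-determined equations. *Optim. Methods Softw.* **35** (2020) 1272-1303; arXiv:1703.07810.

[13] R. Rackwitz, B. Fiessler. Structural reliability under combined random load sequences. *Computers & Structures* **9** (1978) 489-494.

[14] S. M. Robinson. Extension of Newton's method to nonlinear functions with values in a cone. *Numer. Math.* **19** (1972) 341-347.

[15] A. Uderzo. On the Polyak convexity principle and its application to variational analysis. *Nonlinear Anal.* **91** (2013) 60-71; arXiv:1303.7443.

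[16] H.-K. Xu. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **16** (1991) 1127-1138.

[17] Y. Zhang, A. Der Kiureghian. Two improved algorithms for reliability analysis. In: Reliability and Optimization of Structural Systems, Chapman & Hall, London, 1995, 297-304.
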